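# Two-Block Parallel Variable Distribution for Total Least Squares Almost Never Converges to a Saddle Point

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The parallel variable distribution method of Guo and Renaut for total least squares (TLS) combines local corrections with jointly optimal weights. Its limit may be a saddle point. For two non-overlapping blocks of at least two variables each, we prove that, for almost all data and almost all starting vectors, the iterates converge to the TLS solution whenever they are bounded. If there are at least five unknowns, the error in the objective then has a limiting $q$-factor, which we bound from both sides. The proof uses a cancellation that makes the equations of the update smooth in blockwise polar coordinates. Its local part applies to any smooth objective with a generic Hessian. An example shows that the restriction to two blocks cannot be dropped.

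KEY WORDS: Total least squares, Variable distribution, Saddle points, Asymptotic convergence rate.

AMS(MOS) subject classification: 65F20, 65K10, 90C26, 37D10

## 1. Introduction

Total least squares (TLS) fits an overdetermined system $Ax\approx b$, $A\in R^{m\times n}$, $m>n$, with errors on both sides [1]. For generic data the solution $x_{\rm TLS}$ is the unique minimizer of

$$\phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2},\tag{1.1}$$

and the minimum is $\sigma_{n+1}^2$, where $\sigma_{n+1}$ is the smallest singular value of $[A,b]$. Each of the $n-1$ intermediate singular values gives a saddle point of $\phi$.

Guo and Renaut [2] minimize (1.1) by the parallel variable distribution (PVD) technique of Ferris and Mangasarian [3]. Each of $p$ processors minimizes $\phi$ over its own block of variables. In the variant PVDTLS-$S_p$, the $p$ corrections are then combined with the best $p$ real weights. If the singular values are distinct, a bounded sequence of iterates converges to a stationary point [2]. An example in [2] shows that this point can be a saddle, although no saddle was met in the experiments, and $q$-linear convergence was observed. We ask whether convergence to a saddle is confined to a set of measure zero, and what the typical sequence does instead.

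Almost sure avoidance of saddles is known for gradient and block coordinate methods with fixed steps [4, 5], and for alternating minimization under a rank condition [6]. These proofs linearize a smooth iteration map at the saddle. Muşat and Boumal extend the approach to step sizes that vary according to a preset schedule [7], and to a modified Armijo search whose step eventually becomes constant [8]. None of these results applies to the $S_p$ update. Its weights depend on the direction from which the stationary point is approached, can have either sign, and are unbounded near that point. In general the iteration map is not differentiable there.

We answer the question for $p=2$ and block sizes $n_1\ge n_2\ge2$. For almost every $[A,b]$ and almost every starting vector, a bounded sequence converges to $x_{\rm TLS}$. To describe the rate, write $A=[A_1,A_2]$ and let $c_1>\dots>c_{n_2}$ be the singular values of

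$$(A_1^TA_1-\sigma_{n+1}^2I)^{-1/2}A_1^TA_2\,(A_2^TA_2-\sigma_{n+1}^2I)^{-1/2}.\tag{1.2}$$

Put $c_l=0$ for $n_2<l\le n_1$. If $n\ge5$, the ratio of successive errors in $\phi$ tends to a limit $q$, and

$$\frac{1-c_1^2}{c_1^2}\;\le\;\frac{1-q}{q}\;\le\;\frac{4c_1^2(1-c_2^2)}{(c_1^2-c_{n_1}^2)(c_2^2-c_{n_1}^2)}.\tag{1.3}$$

The left inequality is a worst-case bound of the familiar Kantorovich type. The right inequality limits how fast a typical sequence can converge.

The closest model for this asymptotic result is the theorem of Akaike [9] on the zigzag of steepest descent for a convex quadratic, extended by Forsythe [10]. The monotonicity argument in Lemma 3.1 adapts an idea from that theory; see also [11]. The passage from local to global statements follows the scheme of [4, 8]. The new ingredients are the cancellation in Theorem 2.4, the classification of the limiting cycles, and the treatment of cycles at which the update is singular.

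The algorithm and its polar form are developed in Section 2. Section 3 contains the convergence analysis, Section 4 the example with three blocks, and Section 5 the conclusions. A *null set* is a set of Lebesgue measure zero.

## 2. Algorithm

### 2.1. Development

Let $R^n=\mathcal V_1\oplus\dots\oplus\mathcal V_p$ be a decomposition into coordinate subspaces of dimensions $n_i$. We consider the method of [2] in exact arithmetic and without a stopping test.

**Algorithm 1.** (PVDTLS-$S_p$) Given $x^{(0)}$, for $k=0,1,\dots$:

(a) **Parallelization.** For each $i$, let $d_i^{(k)}$ minimize $\phi(x^{(k)}+d)$ over $d\in\mathcal V_i$.

(b) **Synchronization.** Let $x^{(k+1)}=x^{(k)}+\sum_i\gamma_id_i^{(k)}$, where $\gamma\in R^p$ minimizes the resulting value of $\phi$.

Put $M=[A,b]^T[A,b]$. Let $x^*$ be stationary, $\lambda=\phi(x^*)$ and $H=A^TA-\lambda I$. The quadratic $\|Ax-b\|^2-\lambda(1+\|x\|^2)$ vanishes together with its gradient at $x^*$. Hence

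$$\phi(x)-\lambda=\frac{(x-x^*)^TH(x-x^*)}{1+\|x\|^2},\qquad M=\lambda I+[I,x^*]^TH[I,x^*].\tag{2.4}$$

The Hessian at $x^*$ is therefore a positive multiple of $H$, and $x^*=x_{\rm TLS}$ if $H>0$.

**Lemma 2.1.** *Let $\bar x$ be stationary for $\phi$ on the affine subspace $\bar x+\mathcal V$. If $A^TA-\phi(\bar x)I$ is positive definite on $\mathcal V$, then $\bar x$ is the unique minimizer of $\phi$ on $\bar x+\mathcal V$.*

**Proof:** On this subspace $\|Ax-b\|^2-\phi(\bar x)(1+\|x\|^2)$ is strictly convex, and it vanishes together with its gradient at $\bar x$. □

**Lemma 2.2.** (Theorem 3.3 in [2]) *If the singular values of $[A,b]$ are distinct and $\{x^{(k)}\}$ is bounded, then it converges to a stationary point at which the diagonal blocks of the Hessian are positive semidefinite.*

### 2.2. Local Form

Until Section 4 we take $p=2$ and $n_1\ge n_2\ge2$. The local analysis is given for an arbitrary $C^\infty$ function $f$.

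Call a stationary point of $f$ *regular* if its Hessian $H$ is nonsingular, $H_{11}$ and $H_{22}$ are positive definite, and the singular values of $H_{11}^{-1/2}H_{12}H_{22}^{-1/2}$ satisfy $c_1>\dots>c_{n_2}>0$. As before, $c_l=0$ for $l>n_2$. The iteration is invariant under affine changes of variables within the blocks. We may thus assume that the point is $0$, that $f(0)=0$, and that

$$H=\begin{bmatrix}I&C\\C^T&I\end{bmatrix},\qquad C=\begin{bmatrix}\operatorname{diag}(c_1,\dots,c_{n_2})\\0\end{bmatrix}.\tag{2.5}$$

The eigenvalues of $H$ other than $1$ are the simple eigenvalues $1\pm c_l$, $l\le n_2$. So $c_l\ne1$, and $H>0$ if and only if $c_1<1$.

Write $\nabla f=g=(g_1,g_2)$. For small $x$, the equation $g_i(x+d_i)=0$ has a unique small solution $d_i\in\mathcal V_i$. Integration of the Hessian along the segment from $x$ to $x+d_i$ gives

$$d_i=-J_i(x)g_i(x),\qquad J_i\text{ smooth},\quad J_i(0)=I.\tag{2.6}$$

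A *tail* is a sequence $x^{(k)}\to0$ in a fixed, sufficiently small ball about $0$ such that, for all $k$:

- $g_1(x^{(k)})\ne0$ and $g_2(x^{(k)})\ne0$;
- $x^{(k+1)}$ is a local minimizer of $f$ on $x^{(k)}+\operatorname{span}\{d_1,d_2\}$, with $d_i$ given by (2.6) at $x^{(k)}$;
- $f(x^{(k+1)})\le f(x^{(k)}+d_i)$ for $i=1,2$.

By Lemma 2.1, a sequence of Algorithm 1 that converges to a regular point and has nonzero partial gradients is eventually a tail. We put $\epsilon_k=\|x^{(k)}\|$. The constants in $O(\cdot)$ do not depend on the tail.

**Lemma 2.3.** *Along a tail, $\sum_{j\ge k}\epsilon_j=O(\epsilon_k)$.*

**Proof:** Since $H_{ii}=I$ and $H$ is nonsingular, the better local correction lowers $f$ by at least $\kappa\epsilon_k^2$, for a fixed $\kappa>0$. The values $f(x^{(k)})$ decrease to $0$, so

$$\kappa\epsilon_k^2\le f(x^{(k)})-f(x^{(k+1)})\le f(x^{(k)})=O(\epsilon_k^2).$$

Thus $f(x^{(k)})$ is comparable to $\epsilon_k^2$ and contracts by a fixed factor at each step. □

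### 2.3. Global Update

Let $u\in R^{n_1}$ and $v\in R^{n_2}$ be unit vectors, and let $\alpha,y\in R^2$ be small. Since $g$ is locally invertible, we can define

$$x=g^{-1}(\alpha_1u,\alpha_2v),\quad \tilde u=J_1(x)u,\quad \tilde v=J_2(x)v,\quad x^+=x-(y_1\tilde u,\,y_2\tilde v).$$

The local corrections at $x$ are $-\alpha_1\tilde u$ and $-\alpha_2\tilde v$. The optimality conditions for the update are

$$\tilde u^Tg_1(x^+)=0,\qquad \tilde v^Tg_2(x^+)=0.\tag{2.7}$$

We take $z=(u,v,y)$ as the state. It ranges over a manifold of dimension $n$. Put

$$\tau=u^TCv,\qquad P=\begin{bmatrix}1&\tau\\\tau&1\end{bmatrix}.$$

**Theorem 2.4.** *For small $y$, equations (2.7) have a unique small solution $\alpha=\alpha(z)=Py+O(\|y\|^2)$, and it is smooth in $z$. For this solution*

$$g_1(x^+)=-y_2\,U(z),\qquad g_2(x^+)=-y_1\,V(z),\tag{2.8}$$

*where $U$ and $V$ are smooth and*

$$U=Cv-\tau u+O(\|y\|),\qquad V=C^Tu-\tau v+O(\|y\|).\tag{2.9}$$

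**Proof:** Equations (2.7) have the form $\alpha-Py+O(\|\alpha\|^2+\|y\|^2)=0$. The implicit function theorem applies, uniformly in $(u,v)$, whether or not $P$ is singular.

Suppose that $y_2=0$. Then $x^+$ is stationary for $f$ on the line through $x$ with direction $(\tilde u,0)$. So is $x+d_1$. Near $0$ the function $f$ is strictly convex in the first block, and hence $x^+=x+d_1$. The whole vector $g_1(x^+)$ therefore vanishes when $y_2=0$, and it is a smooth multiple of $y_2$. Its linear part in $y$ is

$$(y_1+\tau y_2)u-y_1u-y_2Cv=-y_2(Cv-\tau u).$$

The second block is treated in the same way. □

**Remark 2.1.** The weights $\gamma_i=y_i/\alpha_i$ have poles, but $U$ and $V$ do not. Taylor expansion alone would leave an error $O(\|y\|^2)$ in (2.8), which could dominate when one $y_i$ is much smaller than the other. The exact factorization excludes this.

Along a tail, let $u^{(k)}$ and $v^{(k)}$ be unit vectors, of either sign, along $g_1(x^{(k)})$ and $g_2(x^{(k)})$. Let $y^{(k)}$ be the coefficients of the step to $x^{(k+1)}$. Then $x^{(k)}=x(z^{(k)})$ for a smooth map $x(z)$. By Lemma 2.3 and Theorem 2.4, $\|y^{(k)}\|$ is comparable to $\epsilon_k$. Consecutive states $z$ and $z'$ satisfy

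$$\alpha(z')=-(\eta y_2,\ \zeta y_1),\tag{2.10}$$

$$\tilde u(z)^Tu'=0,\qquad\tilde v(z)^Tv'=0,\tag{2.11}$$

$$U(z)=\eta u',\qquad V(z)=\zeta v',\tag{2.12}$$

where $\eta=u'^TU(z)$ and $\zeta=v'^TV(z)$. We write $\tau_k,\eta_k,\zeta_k$ for the values at step $k$. By (2.8), $\eta_k\zeta_k\ne0$.

## 3. Convergence analysis

Equations (2.10)–(2.12) are smooth, but they need not determine $z'$ smoothly from $z$. We therefore work with them as implicit equations throughout.

### 3.1. Limiting Cycles

Fix $i<j\le n_2$. Let $u,u'$ and $v,v'$ be orthonormal bases of the coordinate planes $\{i,j\}$ in $R^{n_1}$ and $R^{n_2}$. We call the pair of states $(u,v,0)$, $(u',v',0)$ a *cycle of type* $\{i,j\}$. It satisfies (2.10)–(2.12) in both orders. Define

$$T=[u,u']^TC[v,v']=\begin{bmatrix}\tau&\zeta\\\eta&\tau'\end{bmatrix},\quad K=\begin{bmatrix}0&\zeta\\\eta&0\end{bmatrix},\quad W=\begin{bmatrix}P&K\\K^T&P'\end{bmatrix},$$

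where $P'$ is formed from $\tau'$. The singular values of $T$ are $c_i$ and $c_j$. The matrix $W$ represents $H$ on the span of $(u,0),(0,v),(u',0),(0,v')$, so its eigenvalues are $1\pm c_i$ and $1\pm c_j$.

**Lemma 3.1.** *Every tail has one of the following properties.*

1. *$|\eta_k|+|\zeta_k|=O(\epsilon_k)$. We call such a tail collapsing.*
2. *For a suitable choice of signs, $(z^{(2k)},z^{(2k+1)})$ converges to a cycle with $P\ge0$ and $P'\ge0$.*

**Proof:** Choose the signs successively so that $\eta_k,\zeta_k>0$. By (2.9) and (2.12),

$$\begin{aligned}Cv^{(k)}&=\tau_ku^{(k)}+\eta_ku^{(k+1)}+O(\epsilon_k),\\ C^Tu^{(k)}&=\tau_kv^{(k)}+\zeta_kv^{(k+1)}+O(\epsilon_k).\end{aligned}\tag{3.13}$$

By (2.11), consecutive directions in each block are orthogonal up to $O(\epsilon_k)$. Evaluating $u^{(k+1)T}Cv^{(k)}$ and $u^{(k)T}Cv^{(k+1)}$ from both lines of (3.13) gives

$$\eta_k=\zeta_{k+1}\,v^{(k)T}v^{(k+2)}+O(\epsilon_k),\qquad \zeta_k=\eta_{k+1}\,u^{(k)T}u^{(k+2)}+O(\epsilon_k).\tag{3.14}$$

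The bounded sequences $\eta_0,\zeta_1,\eta_2,\dots$ and $\zeta_0,\eta_1,\zeta_2,\dots$ are thus nondecreasing up to summable errors. Denote their limits by $\eta$ and $\zeta$. If both limits vanish, then (3.14) and Lemma 2.3 give property 1.

Otherwise, after a shift of the index, we may assume $\zeta>0$. By (3.14),

$$\|\zeta_{k+1}v^{(k+2)}-\eta_kv^{(k)}\|^2=\zeta_{k+1}^2-\eta_k^2+O(\epsilon_k)\to0,\tag{3.15}$$

and likewise $\eta_{k+1}u^{(k+2)}-\zeta_ku^{(k)}\to0$. Let $(u,u',v,v')$ be a limit point of $(u^{(k)},u^{(k+1)},v^{(k)},v^{(k+1)})$ along even $k$. Then (3.13) yields

$$C[v,v']=[u,u']T,\qquad C^T[u,u']=[v,v']T^T,$$

with $\eta$ and $\zeta$ as the off-diagonal entries of $T$. The span of $v,v'$ is invariant under $C^TC$, so it is a coordinate plane $\{i,j\}$. Since $C$ is injective, its image is the span of $u,u'$. Every limit point is therefore a cycle.

There are finitely many limit points. Indeed,

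$$\tau^2+\tau'^2=c_i^2+c_j^2-\eta^2-\zeta^2,\qquad\tau\tau'=\eta\zeta\pm c_ic_j$$

leave finitely many matrices $T$. Each has finitely many singular value decompositions, because $c_i>c_j>0$.

Since $\zeta>0$, (3.15) and its companion show that the increments of $u^{(2k)}$ and of $v^{(2k+1)}$ tend to zero. Having finitely many limit points, these two sequences converge. If $\eta>0$, the other two converge for the same reason. If $\eta=0$, then $Cv=\tau u$ determines $v$ up to sign, and the plane $C\operatorname{span}\{v,v'\}$ determines $u'$ up to sign. We obtain convergence by changing signs.

Finally, the second order necessary conditions for the update give $P,P'\ge0$ in the limit. □

### 3.2. Stability of Cycles

Near a cycle of type $\{i,j\}$ we keep (2.10), (2.11) and the components $l\ne i,j$ of (2.12). These are $n$ smooth equations, denoted by $\Psi(z,z')=0$. Write dots for variations and put $w_l=(\dot u_l,\dot v_l)^T$. The linearized equations at the cycle are

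$$\begin{aligned}K^T\dot y+P'\dot y'&=0,\\ u'^T\dot u+u^T\dot u'\equiv0,\qquad v'^T\dot v+v^T\dot v'&\equiv0,\\ ((1+c_l)I-P)w_l-Kw_l'&\equiv0\qquad(l\le n_2,\ l\ne i,j),\\ \tau\dot u_l+\eta\dot u_l'&\equiv0\qquad(l>n_2),\end{aligned}\tag{3.16}$$

where $\equiv$ means equality up to terms in $\dot y$. For the return step, interchange primed and unprimed quantities, $\eta$ with $\zeta$, and $K$ with $K^T$.

Combine the two steps and set $\dot z''=\mu\dot z$. The resulting system in $(\dot z,\dot z')$ is block triangular. Up to sign its determinant is

$$\chi(\mu)=(\mu-1)^2\,\chi_0(\mu)\prod_{1\le l\le n_1,\ l\ne i,j}\chi_l(\mu),$$

where

$$\chi_0=\det\begin{bmatrix}\mu P&K\\K^T&P'\end{bmatrix},\qquad \chi_l=\det\begin{bmatrix}(1+c_l)I-P&-K\\-\mu K^T&(1+c_l)I-P'\end{bmatrix}\quad(l\le n_2),$$

and $\chi_l=\tau\tau'-\mu\eta\zeta$ for $l>n_2$. Table I lists the properties that we need. The values at $\mu=1$ follow from the spectra of $W$ and $T^TT$.

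Table I. Factors of $\chi$.

| Factor | Maximal degree | Coefficient of that degree | Value at $\mu=1$ |
|---|---|---|---|
| $\chi_0$ | 2 | $\det P\det P'$ | $(1-c_i^2)(1-c_j^2)$ |
| $\chi_l$, $l\le n_2$ | 2 | $(\eta\zeta)^2$ | $(c_l^2-c_i^2)(c_l^2-c_j^2)$ |
| $\chi_l$, $l>n_2$ | 1 | $-\eta\zeta$ | $\pm c_ic_j$ |

No entry in the last column vanishes. Thus $\chi\not\equiv0$, and its degree is at most $n$. Call the cycle *unstable* if $\chi$ has fewer than $n$ zeros, counted with multiplicity, in the closed unit disc.

**Lemma 3.2.** *Suppose a cycle with $P,P'\ge0$ is not unstable. Then it has type $\{1,2\}$, $c_1<1$, and $P,P'>0$. If $n\ge5$, then also*

$$4(\eta\zeta)^2\ge(c_1^2-c_{n_1}^2)(c_2^2-c_{n_1}^2)>0.\tag{3.17}$$

**Proof:** Every factor must have its maximal degree and all its zeros in the closed disc. In particular $P,P'>0$.

Suppose $i>1$. Then $(1+c_1)I-W>0$. If $Q,Q'$ are its diagonal blocks, the matrix $S=Q^{-1/2}KQ'^{-1/2}$ has norm less than $1$. Hence $\chi_1=\det Q\det Q'\det(I-\mu S^TS)$ has no zero in the closed disc, a contradiction.

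Suppose $i=1$ and $j>2$. Then $\chi_2(1)<0$, while the leading coefficient of $\chi_2$ is positive. So $\chi_2$ has a zero greater than $1$, again a contradiction. The type is therefore $\{1,2\}$.

The zeros of $\chi_0$ are the squared singular values of $P^{-1/2}KP'^{-1/2}$. They are at most $1$, and $\chi_0(1)\ne0$. Hence $W>0$, which gives $c_1<1$.

If $n\ge5$, then $n_1\ge3$, so the factor $\chi_{n_1}$ is present. For a polynomial of degree $d$ with all zeros in the closed disc, the modulus of the value at $1$ is at most $2^d$ times that of the leading coefficient. Table I now gives (3.17). □

### 3.3. Exceptional Tails

The next lemma is Perron's weighted norm argument from invariant manifold theory, written for implicit equations; compare [12].

**Lemma 3.3.** *Let $\Theta:R^N\times R^N\to R^N$ be $C^1$ near the origin. Suppose $\det(\partial_1\Theta(0,0)+\mu\,\partial_2\Theta(0,0))$ is not identically zero and has $\nu$ zeros in the closed unit disc. Then $0$ has a neighborhood $\mathcal B$ such that the initial terms of all sequences $Z_k\in\mathcal B$ with $\Theta(Z_k,Z_{k+1})=0$ form a set of Hausdorff dimension at most $\nu$.*

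**Proof:** By the real Weierstrass form of a regular pencil, linear changes of variables and equations reduce the pencil to $\operatorname{diag}(\mu I-B_1,\ I-\mu B_2)$. Here $B_1$ has order $\nu$ and spectral radius at most $1$, and $B_2$ has spectral radius less than $1$. Choose $\kappa>1$ and norms with $\|B_1\|<\kappa$ and $\|B_2\|<1/\kappa$.

Let $(X_k,Y_k)$ be the difference of two sequences in a small ball $\mathcal B$, and put $\Delta_k=\max(\|X_k\|,\|Y_k\|)$. The equations

$$X_{k+1}=B_1X_k,\qquad Y_k=B_2Y_{k+1}$$

hold with errors at most $\varepsilon(\Delta_k+\Delta_{k+1})$, where $\varepsilon\to0$ as $\mathcal B$ shrinks. The finite number $s=\sup_k\kappa^{-k}\Delta_k$ therefore satisfies $s\le\max(\|X_0\|,\theta s)$ for some $\theta<1$. Hence $\|Y_0\|\le\|X_0\|$, and the initial terms lie on a Lipschitz graph over a subset of $R^\nu$. □

A collapsing tail need not approach a single cycle, so it requires a separate argument.

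**Lemma 3.4.** *There is a set of Hausdorff dimension at most $2$ that every collapsing tail meets.*

**Proof:** For a collapsing tail, (2.10) gives $\epsilon_{k+1}=O(\epsilon_k^2)$. Fix a small $\varepsilon>0$. After discarding initial terms we have $\epsilon_k\le\varepsilon2^{-2^k}$.

By (3.13), $(u^{(k)},v^{(k)})$ is an approximate eigenvector of $H$ for $1+\tau_k$, with residual $O(\epsilon_k)$. Also $|\tau_k|\ge c_{n_2}-O(\epsilon_k)$. This vector is thus within $O(\epsilon_k)$ of one of the $4n_2$ vectors $(\pm e_i,\pm e_i)$, $i\le n_2$, where $e_i$ is a coordinate vector. Call that vector the *symbol* at time $k$. By (2.11), consecutive symbols have different indices. They form a cycle with $K=0$.

Consider two such tails with the same symbols at times $0,\dots,N$. Let $\delta_k$ be the distance between their vectors $(u^{(k)},v^{(k)})$, and $\beta_k$ the distance between their vectors $y^{(k)}$. We claim that, for $k<N$ and a constant $L\ge1$ independent of $\varepsilon$,

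$$\delta_k\le L(\delta_{k+1}+\beta_k),\qquad\beta_{k+1}\le L\varepsilon(\delta_k+\delta_{k+1}+\beta_k).\tag{3.18}$$

Let $i$ and $j$ be the indices at times $k$ and $k+1$. At the symbols, $\tau=\pm c_i\ne0$ and $\det((1+c_l)I-P)=c_l^2-c_i^2\ne0$ for $l\ne i$. The last three lines of (3.16) can therefore be solved for $(\dot u,\dot v)$. By the implicit function theorem, $(u,v)$ is locally a Lipschitz function of $(y,u',v')$, which is the first inequality.

The second inequality follows from (2.10). Its derivative in $y'$ is close to $P'$, and $\det P'=1-c_j^2\ne0$. Its other derivatives are $O(\varepsilon)$.

If $2L\beta_k\le\delta_k$ and $\varepsilon$ is small, (3.18) gives $\delta_k\le2L\delta_{k+1}$ and $2L\beta_{k+1}\le\delta_{k+1}$. By induction,

$$\delta_0\le\max(2L\beta_0,\ r_N),\qquad r_N=(2L)^N2^{-2^N}.$$

Cover the range of $y^{(0)}$ by $O(r_N^{-2})$ sets of diameter $r_N$. The possible states $z^{(0)}$ are then covered by $O((4n_2)^{N+1}r_N^{-2})$ sets of diameter $O(r_N)$. Since $r_N$ decays faster than any exponential, they form a set of dimension at most $2$. So does its image under $x(z)$. □

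**Theorem 3.5.** *Let $0$ be a regular stationary point of a $C^\infty$ function $f$, normalized as in (2.5), with $n_1\ge n_2\ge2$. There is a null set $\mathcal N$ such that the following hold for every tail that avoids $\mathcal N$.*

1. *$H>0$. In particular, if $0$ is a saddle point, every tail meets $\mathcal N$.*
2. *The states converge, up to signs, to a cycle of type $\{1,2\}$.*
3. *If $n\ge5$, there is a number $q$ satisfying (1.3) such that $x^{(k+2)}=qx^{(k)}+o(\epsilon_k)$ and $f(x^{(k+1)})/f(x^{(k)})\to q$.*

**Proof:** At each unstable cycle apply Lemma 3.3, in local coordinates, to $Z_k=(z^{(2k)},z^{(2k+1)})$ and

$$\Theta(Z_k,Z_{k+1})=\big(\Psi(z^{(2k)},z^{(2k+1)}),\ \Psi(z^{(2k+1)},z^{(2k+2)})\big).$$

The determinant is a nonzero constant times $\chi$, so $\nu<n$. Countably many of the resulting open neighborhoods cover all unstable cycles. If a tail converges to an unstable cycle, $Z_k$ eventually remains in one of them. Then $x^{(2k)}=x(z^{(2k)})$ lies in one of countably many fixed sets of dimension less than $n$. Let $\mathcal N$ be their union together with the set of Lemma 3.4. Statements 1 and 2 follow from Lemmas 3.1 and 3.2.

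For statement 3, note that $K$ is nonsingular by (3.17). For even $k$, (2.10) gives

$$y^{(k+1)}=-(P'^{-1}K^T+o(1))y^{(k)},\qquad y^{(k+2)}=(G+o(1))y^{(k)},$$

where $G=P^{-1}KP'^{-1}K^T$. This matrix is diagonalizable, and its eigenvalues $\mu_1\ge\mu_2>0$ are the zeros of $\chi_0$.

If $\mu_1=\mu_2$, then $G$ is scalar. Otherwise $G$ acts on the projective line with one attracting and one repelling fixed point, and we use Poincaré's classical argument. If the directions of $y^{(2k)}$ do not tend to the repelling point, they lie outside a fixed neighborhood of it at arbitrarily late times. From a sufficiently late such time, they enter any prescribed neighborhood of the attracting point and stay there.

In all cases $y^{(k+2)}=qy^{(k)}+o(\epsilon_k)$ with $q\in\{\mu_1,\mu_2\}$. This holds first for even $k$, and then for odd $k$ because $P'^{-1}K^T$ is invertible. Since the directions converge, $x^{(k+2)}=qx^{(k)}+o(\epsilon_k)$.

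The step $x^{(k+1)}-x^{(k)}$ is orthogonal to $g(x^{(k+1)})$. By (2.11), the next step is asymptotically orthogonal to $g(x^{(k)})$. Hence, up to $o(\epsilon_k^2)$,

$$x^{(k+1)T}Hx^{(k+1)}=x^{(k+1)T}Hx^{(k)}=x^{(k+2)T}Hx^{(k)}=q\,x^{(k)T}Hx^{(k)}.$$

This proves that $f(x^{(k+1)})/f(x^{(k)})\to q$.

It remains to bound $q$. The spectrum of $W$ lies in $[1-c_1,1+c_1]$. Wielandt's inequality [13] states that then $(a^TWa')^2\le c_1^2(a^TWa)(a'^TWa')$ for all orthogonal vectors $a,a'$. Thus $\mu_1\le c_1^2$, which gives the left side of (1.3). Moreover,

$$\frac{1-\mu_1}{\mu_1}\cdot\frac{1-\mu_2}{\mu_2}=\frac{\chi_0(1)}{\chi_0(0)}=\frac{(1-c_1^2)(1-c_2^2)}{(\eta\zeta)^2}.$$

Therefore $(1-q)/q\le(1-\mu_2)/\mu_2\le c_1^2(1-c_2^2)/(\eta\zeta)^2$, and (3.17) completes the proof. □

### 3.4. Convergence Proof

We return to $\phi$. It remains to show that the early iterations cannot carry a set of positive measure into a null set.

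**Lemma 3.6.** *For almost every $[A,b]$ the following hold.*

1. *The singular values are distinct, and every stationary point with $H_{11},H_{22}\ge0$ is regular.*
2. *On an open set $\Omega\subset R^n$ of full measure, both partial gradients are nonzero, all subproblems have unique solutions, and the step $F$ of Algorithm 1 is a local diffeomorphism.*

**Proof:** The map $[A,b]\mapsto M$ is a submersion at matrices of full column rank. It therefore suffices to consider almost every symmetric $M$. We read $\phi$ as the Rayleigh quotient of $M$ at $\hat x=(x^T,-1)^T$, and $A^TA$ as the leading block of $M$.

1. The eigenvalues of almost every $M$ are distinct. Outside a proper algebraic set of symmetric matrices $H$, the matrices $H,H_{11},H_{22}$ are nonsingular and $H_{22}^{-1}H_{21}H_{11}^{-1}H_{12}$ has distinct nonzero eigenvalues. The map $(H,x^*,\lambda)\mapsto M$ in (2.4) is smooth between spaces of equal dimension. It takes the exceptional triples to a null set.

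2. Regard $\mathcal V_i$ as a subspace of $R^{n+1}$. The local problem asks for the lowest Ritz pair $(\phi_i,Y_i)$ of $M$ on $R\hat x+\mathcal V_i$. Write $Y_i=t_i\hat x+h_i$ with $h_i\in\mathcal V_i$. Synchronization asks for the lowest Ritz pair on $\operatorname{span}\{\hat x,h_1,h_2\}$. For now we allow Ritz vectors with last component zero.

   Remove the pairs $(M,x)$ for which a partial gradient vanishes or a local lowest Ritz value is multiple. For fixed $x$, the first case imposes $n_i\ge2$ independent linear conditions on $M$. The second has codimension two, as does a multiple eigenvalue of a symmetric matrix. For the remaining pairs, $h_1,h_2\ne0$.

   Remove also the pairs for which the lowest Ritz value of the synchronization is multiple. Its Ritz space then meets each plane $\operatorname{span}\{\hat x,h_i\}$, and so contains $Y_1$ and $Y_2$. Hence

   $$\phi_1-\phi_2=0,\qquad Y_1^T(M-\phi_1I)Y_2=0.$$

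   These equations have independent differentials. To see this, express the form $M$ in the basis $\hat x,e_1,\dots,e_n$. Adding $tI$ to its $(\mathcal V_1,\mathcal V_1)$ block changes $\phi_1-\phi_2$ at a nonzero rate. Adding $th_1h_2^T$ to its $(\mathcal V_1,\mathcal V_2)$ block, and the transpose to the opposite block, leaves both local problems unchanged and changes the second expression at a nonzero rate.

   The removed set is closed, semialgebraic and of codimension at least two. Its complement is connected, and the three Ritz lines are analytic there. Consider the pairs at which a Ritz vector has last component zero, or the map from $x$ to the new Ritz line has singular differential. They form locally the zero set of an analytic function. This set is null as soon as one pair lies outside it, and Fubini's theorem then gives statement 2.

   To find such a pair, take $M=\operatorname{diag}(H,0)$ with $H$ as in (2.5) and $c_1<1$. Consider the cycle with $u,v$ equal to $(e_1+e_2)/\sqrt2$ and $u',v'$ equal to $(e_1-e_2)/\sqrt2$. Here $\tau=(c_1+c_2)/2$ and $\eta=\zeta=(c_1-c_2)/2>0$. Near this cycle, (2.10) and (2.12) define $z'$ smoothly in terms of $z$. By Lemma 2.1 this is the step of the algorithm, and the lowest Ritz values are simple because $H>0$. In (3.16), $\dot z'=0$ forces $\dot z=0$, so $z\mapsto z'$ is a local diffeomorphism. Near either state of the cycle, $z\mapsto x(z)$ is a local diffeomorphism wherever $\alpha_1\alpha_2\ne0$. A small generic $y$ gives the required pair. □

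**Theorem 3.7.** *Let $p=2$, $n_1\ge n_2\ge2$ and $m>n$. For almost every $[A,b]$ and almost every $x^{(0)}$, Algorithm 1 generates a unique infinite sequence. If this sequence is bounded, then*

1. *$x^{(k)}\to x_{\rm TLS}$.*
2. *For $i=1,2$, the lines spanned by $d_i^{(2k)}$ and by $d_i^{(2k+1)}$ converge. The two limits span $(A_i^TA_i-\sigma_{n+1}^2I)^{-1/2}\mathcal W_i$, where $\mathcal W_1$ and $\mathcal W_2$ are spanned by the two leading left and right singular vectors of (1.2), respectively.*
3. *If $n\ge5$, there is a number $q$ satisfying (1.3) such that*

$$\lim_{k\to\infty}\frac{\phi(x^{(k+1)})-\sigma_{n+1}^2}{\phi(x^{(k)})-\sigma_{n+1}^2}=\lim_{k\to\infty}\frac{\|x^{(k+2)}-x_{\rm TLS}\|}{\|x^{(k)}-x_{\rm TLS}\|}=q.$$

**Proof:** Take data as in Lemma 3.6. There are at most $n+1$ stationary points. Let $\mathcal E$ be the union of $R^n\setminus\Omega$ and the sets $\mathcal N$ of Theorem 3.5 at the regular ones. Then $\mathcal E$ is null. Preimages of null sets under the local diffeomorphism $F|_\Omega$ are null, so almost every starting vector generates a unique sequence that never meets $\mathcal E$.

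If this sequence is bounded, it converges to a regular point by Lemmas 2.2 and 3.6. It is eventually a tail that avoids $\mathcal N$. Theorem 3.5 gives $H>0$, so the limit is $x_{\rm TLS}$ by (2.4). Statements 2 and 3 are those of Theorem 3.5 in the original variables. □

**Remark 3.1.** Suppose $c_2$ is close to $1$ and $c_{n_1}$ is not. Then (1.3) gives $1-q=O(1-c_2^2)$. Two strong couplings between the blocks thus make almost every convergent sequence slow, in spite of the optimal weights.

## 4. An Example with Three Blocks

The following example shows that Theorem 3.7 does not extend to general $p$.

**Proposition 4.1.** *Let $p=3$, $n_1=n_2=n_3=3$ and $m\ge10$. For a nonempty open set of triples $(A,b,x^{(0)})$, Algorithm 1 converges to a saddle point.*

**Proof:** Let block $i$ consist of the variables $i,i+3,i+6$. Take

$$H=\begin{bmatrix}Q&S&0\\S&Q&0\\0&0&N\end{bmatrix},$$

$$Q=\begin{bmatrix}12&0&-8\\0&12&-8\\-8&-8&12\end{bmatrix},\quad S=\begin{bmatrix}0&-3&1\\-3&0&1\\1&1&0\end{bmatrix},\quad N=\begin{bmatrix}6&4&4\\4&6&4\\4&4&3\end{bmatrix}.$$

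Here $Q>0$. The matrix $-SQ^{-1}$ has eigenvalue $1/2$ on $\bar a=(1,1,-1)^T$, and eigenvalue $-1/4$ on $(1,-1,0)^T$ and $(1,1,-2)^T$. Since $\det N=-4$, $H$ is nonsingular and indefinite. For any $x^*$ and large $\lambda$, (2.4) defines $M>0$, and hence data with a saddle at $x^*$.

Let $r=H(x-x^*)$, and let $r\mapsto\mathcal F(r)$ be the step of the algorithm for the quadratic with Hessian $H$. It is smooth and homogeneous wherever all blocks $r_i$ are nonzero and $H$ is positive definite on the search space. It satisfies

$$r_i^TH_{ii}^{-1}\mathcal F(r)_i=0.\tag{4.19}$$

Write vectors in three consecutive groups of three variables. If $a$ has no zero entry, the search space at $(a,0,0)$ is the first group. Thus $\mathcal F(a,0,0)=(0,-SQ^{-1}a,0)$, and similarly with the first two groups interchanged.

At $\bar r=(\bar a,0,0)$ and at $\mathcal F(\bar r)$ the weights are $(3,3,-3)$. They are even functions of the third group. To first order, each step therefore multiplies that group by $I-N\operatorname{diag}(1/2,1/2,-1)$, whose square is zero. So $D\mathcal F^2(\bar r)$ preserves the sum of the first and third groups. It has eigenvalue $1/4$ on $\bar r$, and spectral radius $1/16$ on an invariant complement $\mathcal L$ within that sum.

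Choose a linear functional $\ell$ with $\ell(\bar r)=1$ and $\ell(\mathcal L)=0$. On $\{\ell=1\}$ put $\mathcal G=\mathcal F^2/\ell(\mathcal F^2)$ and $\Delta(\xi)=\mathcal G(\xi)-\xi$. In a suitable norm, $D\mathcal G(\bar r)$ has norm less than $1/3$ on $\mathcal L$.

Now allow nearby data, for which the saddle and $H$ vary continuously, and let $\xi$ be near $\bar r$. By (4.19), $\Delta(\xi)$ lies in

$$\{\delta:\ \ell(\delta)=0,\ \ \delta_i^TH_{ii}^{-1}\mathcal F(\xi)_i=0,\ i=1,2,3\},$$

a subspace close to $\mathcal L$. Hence $\|\Delta(\mathcal G(\xi))\|\le\frac12\|\Delta(\xi)\|$.

By the implicit function theorem and Lemma 2.1, the step for $\phi$ is $\mathcal F(r)+O(\|r\|^2)$ for small $r$ in cones about $\bar r$ and $\mathcal F(\bar r)$, uniformly in the data. Write $r^{(2k)}=t_k\xi_k$ with $\ell(\xi_k)=1$. While $\xi_k$ is near $\bar r$ and $t_k>0$ is small,

$$0<t_{k+1}\le\tfrac12t_k,\quad \xi_{k+1}=\mathcal G(\xi_k)+O(t_k),\quad \|\Delta(\xi_{k+1})\|\le\tfrac12\|\Delta(\xi_k)\|+O(t_k).$$

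The total movement of $\xi_k$ is therefore $O(\|\Delta(\xi_0)\|+t_0)$. If $t_0$ and $\xi_0-\bar r$ are small, the estimates hold for all $k$, and $r^{(k)}\to0$. □

## 5. Conclusion

For two blocks of at least two variables each and almost all data, saddle points attract only a null set of starting vectors under PVDTLS-$S_p$. Almost every bounded sequence converges to the TLS solution, with corrections that alternate within the planes of the two strongest couplings. For $n\ge5$ the objective has a limiting $q$-factor that obeys (1.3).

As in [2], boundedness is a hypothesis. It holds, for example, once $\phi(x^{(k)})$ is below the smallest eigenvalue of $A^TA$. The result concerns almost every start and makes no claim for a prescribed one such as $x^{(0)}=0$. Overlapping blocks, and data for which the coupling is rank deficient or has repeated singular values, are not covered.
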